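# The Cost of Strong Strategyproofness in Facility Location on Metric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider randomized mechanisms that place one facility on a continuous metric graph so as to minimize total distance. A mechanism is strongly strategyproof (SSP) if an agent's expected cost never falls as its report moves away from its true location along a shortest path. Rogowski and Dziubiński introduced this strengthening of strategyproofness (SP) to turn mechanism search into finite linear programming, and asked whether it sacrifices optimality. We show that it can sacrifice essentially the whole advantage over random dictatorship.

For every $\varepsilon>0$ we construct one metric graph on which, for every number of agents $n\ge3$, all SSP mechanisms have approximation ratio at least $2-2/n-\varepsilon$, while some SP mechanism has ratio at most $1+\kappa(1-2/n)$. Here $\kappa<1$ is an absolute constant. In particular, the worst-case optimal SSP ratio is exactly $2-2/n$.

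When agents are confined to designated vertices, and the graph may depend on $n$, we obtain the largest possible gap: $1+\varepsilon$ for SP against $2-2/n-\varepsilon$ for SSP.

Finally, for each fixed $n\ge3$, we show that the worst-case optimal SSP ratio over graphs with no $K_h$ minor is $2-2/n-\Theta(1/\log h)$, with constants depending on $n$.

## 1 Introduction

In strategyproof facility location, $n$ agents report points of a metric space, and a mechanism responds with a lottery over sites for a facility. Every agent wants the facility nearby, and the designer wants the sum of distances to be small. The mechanism is strategyproof (SP) if a false report never lowers the reporting agent's expected distance. Its approximation ratio is the worst-case ratio of its expected total distance to the optimum. On every metric graph, random dictatorship is SP and has ratio at most $2-2/n$ [AFPT09].

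Better mechanisms are hard to find by hand, and Rogowski and Dziubiński [RD26] proposed searching for them by computer. Their search rests on *strong strategyproofness* (SSP), which asks that cost be nondecreasing as the report moves outward along a shortest path from the truth. Within each of their finitely parameterized classes of mechanisms, SSP amounts to finitely many linear inequalities.

They gave two kinds of evidence that this restriction is mild. Every deterministic SP onto mechanism is SSP, and for three agents on a cycle their numerical SSP search comes within $0.0132$ of a lower bound for all SP mechanisms. They asked whether the optimal SP ratio, whenever attained, is attained by an SSP mechanism.

Write $\alpha^{\rm SP}(G,n)$ and $\alpha^{\rm SSP}(G,n)$ for the infima of the approximation ratios in the two classes. Our main result separates them.

**Theorem 1.1 (Separation).** *There is an absolute constant $\kappa<1$ with the following property. For every $\varepsilon>0$ there is a metric graph $G$ such that, for all $n\ge3$,*
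$$\alpha^{\rm SSP}(G,n)\ge 2-\frac2n-\varepsilon,\qquad \alpha^{\rm SP}(G,n)\le 1+\kappa\Bigl(1-\frac2n\Bigr).$$

Random dictatorship is SSP, so $\sup_G\alpha^{\rm SSP}(G,n)=2-2/n$. On the graph of the theorem, the two optima differ by at least $(1-\kappa)/3-\varepsilon$ for all $n\ge3$ simultaneously. The lower bound covers every SSP mechanism, so no refinement of the SSP search can close this gap.

The gap is as large as possible when demand arises only at specified vertices.

**Theorem 1.2 (Designated vertices).** *For every $n\ge2$ and $\varepsilon>0$ there are a metric graph $G$ and a set $D$ of its vertices with the following property. If true locations and reports are restricted to $D$, while the facility may lie anywhere in $G$, then the optimal SP ratio is at most $1+\varepsilon$ and the optimal SSP ratio is at least $2-2/n-\varepsilon$.*

Our last result measures how complicated a graph must be before SSP mechanisms lose their advantage.

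**Theorem 1.3 (Excluded minors).** *For every $n\ge3$ there are constants $c_n,C_n>0$ such that, for all $h\ge4$,*
$$2-\frac2n-\frac{C_n}{\log h}\ \le\ \sup_G\ \alpha^{\rm SSP}(G,n)\ \le\ 2-\frac2n-\frac{c_n}{\log h},$$
*where $G$ ranges over metric graphs with no $K_h$ minor.*

Every graph excludes some clique as a minor. Hence $\alpha^{\rm SSP}(G,n)<2-2/n$ for every $G$ and $n\ge3$, and the term $\varepsilon$ in Theorem 1.1 cannot be removed.

The lower bounds exploit one feature of SSP: it compares two nearby reports from the viewpoint of a true location that may be far from both. We attach many distant vertices, called observers, to a base graph. Together they force the lottery to change slowly with the reports. The base graph is built from a high-dimensional cube, on which slowly changing lotteries cannot follow the optimum.

SP has no such effect. An agent at an observer must tell a large lie to report a point of the base graph, and a small probability of dictatorship deters that lie. Our SP mechanism mixes random dictatorship with a randomly weighted median of three sampled agents.

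**Related literature.** Schummer and Vohra [SV02] characterized deterministic SP onto mechanisms on metric graphs. Alon, Feldman, Procaccia, and Tennenholtz [AFPT09] proved the bound $2-2/n$ for random dictatorship. On the cycle, it was improved by Meir [Mei19], by Rogowski and Dziubiński [RD25], and by Chan, Lin, and Wang, whose factor $3/2$ is reported in [RD26]. The closest work is [RD26] itself. Its certified lower bounds, the largest about $1.14$, apply to all SP mechanisms and so do not distinguish SSP from SP. Haeringer and Hałaburda [HH16] studied an ordinal relative of SSP.

Several of our tools have precedents. Nissim, Smorodinsky, and Tennenholtz [NST12] obtained exact truthfulness by mixing an approximately truthful mechanism with a strictly truthful one. Babaioff, Kleinberg, and Slivkins [BKS15] combined random perturbations of bids with envelope formulas in settings with money. Medians of three random agents in median graphs appear in [FGMS17]. Nowak [Now07] showed that high-dimensional cubes admit no slowly varying, locally supported distributions. Our use of random partitions follows Lee and Naor [LN05], and our decomposition of a graph metric into quotients follows Graham and Winkler [GW85]. The upper bound in Theorem 1.3 relies on a theorem of Conroy and Filtser [CF25], stated in Section 5.

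## 2 Model

We use the model of [RD26].

### 2.1 Graphs and mechanisms

A *metric graph* $G$ is a finite connected graph without loops whose edges are intervals of positive length. Its points include the interior points of edges, and $d$ is the shortest-path distance. Minors refer to the underlying combinatorial graph.

A *mechanism* $M$ maps each profile $\mathbf x\in G^n$ to a finitely supported lottery on $G$. Put
$$C_M(\mathbf x,t)=\mathbb E_{y\sim M(\mathbf x)}\,d(t,y),\qquad \mathrm{SC}_M(\mathbf x)=\sum_iC_M(\mathbf x,x_i),\qquad \mathrm{OPT}(\mathbf x)=\min_{y\in G}\sum_id(x_i,y).$$
The *approximation ratio* $\operatorname{apx}(M)$ is the least $\alpha$ with $\mathrm{SC}_M\le\alpha\,\mathrm{OPT}$ at all profiles, or $+\infty$ if there is none.

A positively weighted sum of distances to the reports is concave on every edge segment with no report in its interior. It is therefore minimized at a vertex or a report [Hak64].

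### 2.2 Incentives

A mechanism is *SSP* if, for every agent $i$, all other reports $\mathbf x_{-i}$, and all $t,y,z\in G$ with $d(t,z)=d(t,y)+d(y,z)$,
$$C_M((z,\mathbf x_{-i}),t)-C_M((y,\mathbf x_{-i}),t)\ge0.\tag{2.1}$$
It is *SP* if this holds whenever $y=t$.

### 2.3 Random dictatorship

Random dictatorship (RD) selects a uniformly random report. For RD, the left side of (2.1) equals $d(y,z)/n$.

Define the *detour* through a point $y$ by
$$\delta_{ij}(y)=d(x_i,y)+d(y,x_j)-d(x_i,x_j)\ge0.$$
Let $o$ be an optimal location, and let $\sigma$ be the average of $\delta_{ij}(o)$ over pairs of distinct agents. Summing over pairs gives
$$\mathrm{SC}_{\rm RD}=\Bigl(2-\frac2n\Bigr)\mathrm{OPT}-(n-1)\sigma.\tag{2.2}$$

## 3 A lower bound for strongly strategyproof mechanisms

### 3.1 The graphs

Fix integers $k\ge2$ and $\ell\ge1$ and a number $L\ge24\ell^2$. Let $m=4\ell$, and let $Q=\{0,1\}^m$ be the cube with Hamming distance $\|u-v\|$.

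**Definition 3.1.** The *base graph* $H$ has a *site* $(u,j)$ for every $u\in Q$ and *layer* $j\in\{1,\dots,k\}$, and a *hub* $u^*$ for every $u\in Q$. A *cube edge* of length $1$ joins $(u,j)$ to $(v,j)$ whenever $\|u-v\|=1$. A *leg* of length $\ell$ joins each $(u,j)$ to $u^*$.

The graph $G(k,\ell,L)$ is obtained by adding, for every $u\in Q$ and $S\subseteq Q$, a total of $16\ell$ *observers of type* $(u,S)$. Each of them is joined

- to every site $(u,j)$ by an edge of length $L-1$;
- to every other site by an edge of length $L$;
- to every hub $w^*$ with $w\in S$ by an edge of length $L-\ell$.

**Proposition 3.2 (SSP lower bound).** *For every $n\ge2$, every SSP mechanism $M$ on $G(k,\ell,L)$ satisfies*
$$\operatorname{apx}(M)\ge2-\frac{2\lceil n/k\rceil}{n}-\frac7\ell.$$
*This remains true if true locations and reports are restricted to sites and observers.*

We need some coordinates. A point $y\notin H$ lies on an observer edge; if $y$ is an observer, fix one of its edges. The *foot* $\bar y$ is the endpoint of this edge in $H$, and the *elevation* $s(y)$ is the length along the edge from $\bar y$ to $y$. For $y\in H$, put $\bar y=y$ and $s(y)=0$. A path from $z\in H$ to $y$ either passes through $\bar y$ or reaches an observer. Hence
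$$d(z,y)\ge\min\{d_H(z,\bar y)+s(y),\ L-\ell\}.\tag{3.1}$$

If $\bar y$ lies on a leg of $w^*$, let the *height* $\eta_w(y)\in[0,\ell]$ be the length from the site of that leg to $\bar y$. Otherwise put $\eta_w(y)=0$. At most one height is nonzero at any point. For $S\subseteq Q$, put
$$f_S=\sum_{w\notin S}\eta_w-\sum_{w\in S}\eta_w.$$

### 3.2 Observers force stability

Up to controlled errors, the cost at an observer of type $(u,S)$ is $L+f_S+s$.

**Lemma 3.3 (Distances from an observer).** *Let $t$ be an observer of type $(u,S)$. Its distance to each site $(u,j)$ is $L-1$, and its distance to every other site is $L$. For every point $y$,*
$$\bigl|d(t,y)-L-f_S(y)-s(y)\bigr|\le1+3\ell\,\mathbf 1[s(y)>L/2]+2s(y)\,\mathbf 1[y\text{ lies on an edge at }t].$$

Appendix A gives the proof.

Assign each agent $i$ a layer $j(i)$, with at most $\lceil n/k\rceil$ agents per layer. For $u\in Q$, let $\mathbf x^u$ be the profile placing agent $i$ at $(u,j(i))$. The hub $u^*$ shows that $\mathrm{OPT}(\mathbf x^u)\le n\ell$. Write $\mathbb E_u$ for expectation under $M(\mathbf x^u)$, and put $p_w(u)=\mathbb E_u\eta_w$.

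**Lemma 3.4 (Stability).** *If $M$ is SSP and $\operatorname{apx}(M)\le2$, then all adjacent $u,v\in Q$ satisfy*
$$\sum_{w\in Q}|p_w(u)-p_w(v)|\le6.$$

*Proof.* By (3.1), every agent is at distance at least $s(y)/2$ from an outcome $y$. The social cost is at most $2n\ell$, so $\mathbb E_us\le4\ell$ and $\mathbb E_vs\le4\ell$. At either profile, Markov's inequality bounds the expectation of the second error term in Lemma 3.3 by $24\ell^2/L\le1$.

Fix $S$. The edges of distinct observers are disjoint outside $H$. Among the $16\ell$ observers of type $(u,S)$, there is therefore one, $t$, whose edges contribute at most $1/2$ to $\mathbb E_us+\mathbb E_vs$. For this observer, the total expected error is at most $3$ at each of the two profiles.

By Lemma 3.3, the site $(u,j)$ lies on a shortest path from $t$ to $(v,j)$, for every $j$. Change $\mathbf x^u$ into $\mathbf x^v$ one report at a time, and apply (2.1) with true location $t$ at each step. This gives $C_M(\mathbf x^v,t)\ge C_M(\mathbf x^u,t)$, and hence
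$$\mathbb E_u[f_S+s]-\mathbb E_v[f_S+s]\le6.$$
Since $f_{Q\setminus S}=-f_S$, the same argument with type $(v,Q\setminus S)$ gives
$$\mathbb E_v[-f_S+s]-\mathbb E_u[-f_S+s]\le6.$$
Adding the two inequalities yields $\mathbb E_uf_S-\mathbb E_vf_S\le6$. Now take $S=\{w:p_w(u)<p_w(v)\}$. ∎

### 3.3 Stable lotteries miss the optimum

A hub $w^*$ is useful at $\mathbf x^u$ only if $w$ is near $u$. At such a $u$, most cube edges lead away from $w$, and this conflicts with stability.

*Proof of Proposition 3.2.* We may assume $\operatorname{apx}(M)\le2$. Put
$$\chi_w(u)=\max\{0,\,1-\|u-w\|/\ell\},\qquad q_w(u)=\chi_w(u)\,p_w(u).$$
Across an edge of $Q$, each $\chi_w$ changes by at most $1/\ell$. Also $\sum_wp_w(u)\le\ell$. Lemma 3.4 therefore gives
$$\sum_w|q_w(u)-q_w(v)|\le7\quad\text{for adjacent }u,v.\tag{3.2}$$

Fix $w$, and orient the edges of $Q$ away from $w$. At a vertex $u$, outdegree minus indegree equals $m-2\|u-w\|$. This is at least $m/2$ wherever $q_w(u)>0$. Thus
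$$\sum_{u\to v}|q_w(u)-q_w(v)|\ge\sum_{u\to v}\bigl(q_w(u)-q_w(v)\bigr)\ge\frac m2\sum_uq_w(u).$$
Sum over $w$ and apply (3.2) to each of the $m2^{m-1}$ edges. We get $\sum_u\sum_wq_w(u)\le7\cdot2^m$. Fix $u$ with $\sum_wq_w(u)\le7$.

Consider any outcome $y$ at $\mathbf x^u$. Its foot lies on a cube edge of some layer $j$, or on a leg whose site is in some layer $j$. At least $n-\lceil n/k\rceil$ agents are in other layers. For each of them, $d_H(x^u_i,\bar y)\ge2\ell$ in the first case. In the second case, for a leg of $w^*$,
$$d_H(x^u_i,\bar y)\ge2\ell-\eta_w(y)+\|u-w\|\ge2\ell-\eta_w(y)\chi_w(u),$$
where the last step uses $\eta_w(y)\le\ell$. Since $L-\ell\ge2\ell$, inequality (3.1) gives $d(x_i^u,y)\ge2\ell-\sum_w\eta_w(y)\chi_w(u)$ in both cases. Taking expectations,
$$\mathrm{SC}_M(\mathbf x^u)\ge\bigl(n-\lceil n/k\rceil\bigr)(2\ell-7).$$
Since $\mathrm{OPT}(\mathbf x^u)\le n\ell$, the bound follows. The argument used only sites as reports, and only observers as true locations in (2.1). ∎

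## 4 Better strategyproof mechanisms on the same graphs

### 4.1 A weighted median of three agents

Define a mechanism $W$ as follows. Choose a uniformly random set $T$ of three agents. Give each $i\in T$ an independent weight $\omega_i$, with $\ln\omega_i$ uniform on $[0,\ln\frac32]$. Output a minimizer of $\sum_{i\in T}\omega_id(x_i,y)$. To break ties, list the vertices in a fixed order, then the three reports in agent order, and take the first minimizer.

We use the mixture
$$M_\lambda=(1-\lambda)\,\mathrm{RD}+\lambda W.$$

**Lemma 4.1 (Incentives).** *On every metric graph and for every $n\ge3$, the mechanism $M_\lambda$ is SP whenever $0\le\lambda\le1/16$.*

*Proof.* Suppose that agent $i$, located at $t$, reports $z$. Condition on a set $T$ containing $i$ and on the other two weights. Let $R(y)$ be the weighted cost of the other two agents. For a report $r$ and a weight $\omega$ of agent $i$, put
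$$\varphi_r(\omega)=\min_y\bigl(\omega\,d(r,y)+R(y)\bigr),$$
and let $y_r(\omega)$ be the selected minimizer. The function $\varphi_r$ is concave and Lipschitz, and $\varphi_r'(\omega)=d(r,y_r(\omega))$ almost everywhere.

Put $g(\omega)=(\varphi_t(\omega)-\varphi_z(\omega))/\omega$. The triangle inequality gives $|g|\le d(t,z)$. Using $y_z(\omega)$ as a candidate in the minimum defining $\varphi_t(\omega)$ gives
$$d(t,y_z(\omega))\ge d(z,y_z(\omega))+g(\omega).$$
So, for almost every $\omega$, the gain from the false report satisfies
$$d(t,y_t(\omega))-d(t,y_z(\omega))\le\varphi_t'(\omega)-\varphi_z'(\omega)-g(\omega)=\omega g'(\omega).$$
The weight has density $1/(\omega\ln\frac32)$ on $[1,\frac32]$. The expected gain is therefore at most
$$\frac{g(3/2)-g(1)}{\ln(3/2)}\le5\,d(t,z).$$

Agent $i$ belongs to $T$ with probability $3/n$, so it gains at most $15\lambda\,d(t,z)/n$ from $W$. It loses $(1-\lambda)\,d(t,z)/n$ from RD, which is at least as much. ∎

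For a triple $T$, let $\delta_T(y)$ be the sum of the detours $\delta_{ij}(y)$ over its three pairs. The output $y$ of $W$ satisfies
$$\delta_T(y)\le4\,\delta_T(o)\quad\text{for every point }o.\tag{4.1}$$
Indeed, for $T=\{i,j,l\}$ put $\gamma_{ij}=(\omega_i+\omega_j-\omega_l)/2\in[\frac14,1]$. The objective minimized by $W$ differs from $\sum\gamma_{ij}\delta_{ij}(y)$, summed over the three pairs, by a quantity independent of $y$.

### 4.2 Agents outside the sample

On an arbitrary graph, a median of three agents may be far from everyone else. On our graphs, the following inequality limits this effect.

**Lemma 4.2 (Four-agent inequality).** *There is an absolute constant $B\ge1$ such that the following holds for all $k,\ell$ and all $L$ sufficiently large in terms of $k,\ell$. For any points $x_1,\dots,x_4,y_1,\dots,y_4,o$ of $G(k,\ell,L)$, with $T_a=\{1,2,3,4\}\setminus\{a\}$,*
$$\sum_{a=1}^4d(x_a,y_a)\le\frac74\sum_{a=1}^4d(x_a,o)+B\sum_{a=1}^4\bigl(\delta_{T_a}(y_a)+\delta_{T_a}(o)\bigr).$$

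The inequality is linear in the metric. We verify it, with $5/3$ in place of $7/4$, on complete bipartite graphs. We then show that the metric of $G(k,\ell,L)$ is close to a sum of such metrics. Appendix B gives the details.

*Proof of Theorem 1.1.* Take $k\ge\max\{2,4/\varepsilon\}$, $\ell\ge14/\varepsilon$, and $L\ge24\ell^2$ large enough for Lemma 4.2. Since $\lceil n/k\rceil/n\le1/n+1/k$, Proposition 3.2 gives the SSP bound for all $n$.

For the SP bound, fix a profile, and let $o$ and $\sigma$ be as in (2.2). Then $\mathbb E\,\delta_T(o)=3\sigma$. By (4.1), the sampled agents have total excess cost
$$\sum_{i\in T}\bigl(d(x_i,y)-d(x_i,o)\bigr)=\tfrac12\bigl(\delta_T(y)-\delta_T(o)\bigr)\le\tfrac32\,\delta_T(o),$$
whose expectation is at most $\frac92\sigma$.

If $n\ge4$, draw four distinct agents in uniformly random order, with independent weights as above. For each of them, $a$, let $y_a$ be the weighted median of the other three. Each pair $(x_a,y_a)$ is distributed as the location of a uniformly random unsampled agent together with the output of $W$. Take expectations in Lemma 4.2, divide by four, and use (4.1):
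$$\mathbb E\bigl[d(x_a,y_a)-d(x_a,o)\bigr]\le\frac34\cdot\frac{\mathrm{OPT}}n+15B\sigma.$$
There are $n-3$ unsampled agents. Hence, for every $n\ge3$,
$$\begin{aligned}\mathrm{SC}_W&\le\Bigl(1+\frac34\Bigl(1-\frac3n\Bigr)\Bigr)\mathrm{OPT}+\Bigl(\frac92+15B(n-3)\Bigr)\sigma\\&\le\Bigl(1+\frac34\Bigl(1-\frac2n\Bigr)\Bigr)\mathrm{OPT}+15B(n-1)\sigma.\end{aligned}$$

Choose $\lambda=1/(1+15B)\le1/16$. By Lemma 4.1, $M_\lambda$ is SP. When the last bound is combined with (2.2), the terms in $\sigma$ cancel, leaving
$$\operatorname{apx}(M_\lambda)\le1+\Bigl(1-\frac\lambda4\Bigr)\Bigl(1-\frac2n\Bigr).$$
Thus we may take $\kappa=1-\lambda/4$. ∎

**Remark 4.3 (Three agents).** For $n=3$, Lemma 4.2 is not needed, since $\mathrm{SC}_W\le\mathrm{OPT}+\frac92\sigma$. Taking $\lambda=1/16$ gives the explicit SP ratio $21/16$, against the SSP lower bound $4/3-\varepsilon$.

**Remark 4.4 (Attainment).** The question in [RD26] is phrased for attained optima. For small $\varepsilon$, Theorem 1.1 shows that SSP mechanisms cannot even approach the SP optimum. We do not determine whether finitely supported lotteries attain that optimum.

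If all Borel lotteries are allowed, the SP optimum is attained. Mechanisms then form a compact product of weakly compact spaces, in which SP and each approximation guarantee are closed conditions. Section 3 applies unchanged to Borel lotteries, so in that model the SP optimum is attained, but not by any SSP mechanism.

### 4.3 Agents at designated vertices

Let $D$ be the set of sites and observers of $G(k,\ell,L)$, and let $\Lambda$ be the diameter of $H$. Note that $\Lambda$ does not depend on $L$.

**Lemma 4.5 (A nearly optimal SP mechanism).** *Suppose that $L\ge4n\Lambda$, and that true locations and reports are restricted to $D$. Then some SP mechanism has ratio at most $1+8n\Lambda/L$.*

When all agents are at sites, separate majority votes on the cube coordinates and on the layer are truthful and optimal. Every lie involving an observer is long, so a small weight on RD deters it. Appendix C gives the proof.

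Theorem 1.2 follows from Lemma 4.5 and Proposition 3.2, with $k=n$, $\ell\ge7/\varepsilon$, and $L$ sufficiently large.

## 5 Graphs with an excluded minor

Section 3 derived a lower bound from the absence of stable, nearly optimal lotteries. Conversely, such lotteries give SSP mechanisms that improve on RD. We build them from the following consequence of the padded decomposition theorem of Conroy and Filtser.

**Theorem 5.1 ([CF25]).** *There is an absolute constant $b\ge1$ with the following property. Let $h\ge4$, $\beta=b\log h$, and $\tau>0$. Every finite edge-weighted graph with no $K_h$ minor has a random partition of its vertices into sets of diameter at most $\tau$, measured in the whole graph, such that any two vertices $u,v$ are separated with probability at most $\beta\,d(u,v)/\tau$.*

**Lemma 5.2 (A stable approximate median).** *Let $G$ have no $K_h$ minor, where $h\ge4$, and let $n\ge3$. There is a mechanism $A$ with $\operatorname{apx}(A)\le7/6$ such that, for all $\mathbf x$, $i$, $z$, and $t$,*
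$$|C_A((z,\mathbf x_{-i}),t)-C_A(\mathbf x,t)|\le300\,n\beta\,d(x_i,z).$$

The mechanism $A$ rounds the reports randomly, at a scale proportional to $\mathrm{OPT}/n$, and returns an optimum of the rounded profile. It need not be SP. Appendix D gives the proof.

*Proof of Theorem 1.3.* For the upper bound, put $\lambda=1/(1+300n^2\beta)$ and $M=(1-\lambda)\mathrm{RD}+\lambda A$. The left side of (2.1) is at least
$$\Bigl(\frac{1-\lambda}n-300\,n\beta\lambda\Bigr)d(y,z)=0,$$
so $M$ is SSP. Since $2-2/n\ge4/3$, we have $\operatorname{apx}(M)\le2-2/n-\lambda/6$. This is the upper bound.

For the lower bound, take $G(n,\ell,24\ell^2)$. Its base graph has $(n+1)16^\ell$ vertices, and no two observers are adjacent. In a clique minor, at most one branch set can therefore avoid the base graph. So there is no $K_h$ minor when $h\ge(n+1)16^\ell+2$.

If $\ell=\lfloor\log_{16}\frac{h-2}{n+1}\rfloor$ is at least $1$, Proposition 3.2 gives the lower bound $2-2/n-7/\ell$. The finitely many smaller values of $h$ are covered by increasing $C_n$, since every ratio is at least $1$. ∎

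## 6 Discussion and future directions

For deterministic onto mechanisms on metric graphs, SP and SSP coincide [RD26]. For randomized mechanisms, their optimal ratios can differ by a constant, on one graph and for all $n\ge3$ at once. A search restricted to SSP mechanisms therefore cannot, in general, converge to the SP optimum. We leave three questions open.

1. **Simple graphs.** Our graphs are nonplanar, and their size is doubly exponential in $1/\varepsilon$. Do the two optima agree on the cycle, or on all planar graphs?
2. **The size of the gap.** The constant $\kappa$ comes from a finite triangulation, and we have not evaluated it. How large can $\alpha^{\rm SSP}/\alpha^{\rm SP}$ be when agents may occupy every point of the graph?
3. **Many agents.** What is the correct dependence on $n$ of the constants in Theorem 1.3?

## Appendices

### A Distances from an observer

*Proof of Lemma 3.3.* The function $f_S$ is $1$-Lipschitz on $H$. An edge from $t$ to a vertex $v$ has length $L+f_S(v)$, except that the edges to the sites $(u,j)$ are shorter by $1$.

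**Points of $H$.** A path from $t$ to $y\in H$ through another observer has length at least $3(L-\ell)\ge L+\ell$. Any other simple path takes one observer edge and then stays in $H$, so its length is at least $L+f_S(y)-1$.

Conversely, a point $y$ on a leg of $w^*$ is reached with length at most $L+f_S(y)$: enter at the hub if $w\in S$, and at the site otherwise. A point on a cube edge is reached with length at most $L+1/2$. Thus
$$|d(t,y)-L-f_S(y)|\le1\quad\text{for all }y\in H.\tag{A.1}$$

In particular, each site $(u,j)$ has distance $L-1$. A path to any other site has length at least $L$. Indeed, if it starts with one of the shortened edges, it needs a further edge, of length at least $1$. Otherwise the estimate above holds without the loss of $1$.

**Points outside $H$.** Put $V=L+f_S(y)+s(y)$. By (A.1), the route through the foot has length $d(t,\bar y)+s(y)\in[V-1,V+1]$. In particular, $d(t,y)\le V+1$.

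If $y$ lies on an edge at $t$, then $d(t,y)\ge d(t,\bar y)-s(y)\ge V-1-2s(y)$.

Otherwise $y$ lies on an edge at an observer $t'\ne t$, and it remains to bound the routes through $t'$. We have $d(t,t')\ge2(L-\ell)$. If $s(y)\le L/2$, such a route has length at least
$$3(L-\ell)-L/2\ge3L/2+\ell\ge V.$$
If $s(y)>L/2$, it has length at least $2(L-\ell)\ge V-3\ell$, since $V\le2L+\ell$. ∎

### B The four-agent inequality

We prove Lemma 4.2 in three steps.

**Step 1: complete bipartite graphs.** We show that there is an absolute constant $B_0\ge1$ such that
$$\sum_ad(x_a,y_a)-\frac53\sum_ad(x_a,o)\le B_0\sum_a\bigl(\delta_{T_a}(y_a)+\delta_{T_a}(o)\bigr)\tag{B.1}$$
on every complete bipartite metric graph with equal edge lengths.

Scale the edges to length $1$. Give each point the coordinate $\xi\in[0,1]$ measured along its edge from the left side. Two points have distance

- $|\xi-\xi'|$ if they lie on the same edge;
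- $\xi+\xi'$ if their edges share only the left endpoint;
- $2-\xi-\xi'$ if their edges share only the right endpoint;
- $2-|\xi-\xi'|$ if their edges are disjoint.

So the diameter is at most $2$, and any nine points embed isometrically in $K_{9,9}$. It suffices to treat this one graph.

First suppose that the sum on the right of (B.1) vanishes. Put $r_i=d(x_i,o)$. Then $d(x_i,x_j)=r_i+r_j\le2$ for all $i\ne j$. Solving the three equations for $y_a$ gives $d(x_i,y_a)=r_i$ for all $i\in T_a$.

Suppose that $y_a\ne o$. Then $r_i>0$ for all $i\in T_a$. Shortest paths from $o$ to these three points must leave in three different directions, so $o$ is a vertex. Likewise $y_a$ is a vertex.

These two vertices cannot lie on opposite sides. If they did, any point equidistant from them would be the midpoint of their common edge or would have distance $3/2$ from both. Since $r_i+r_j\le2$, two of the three points would be that midpoint. This contradicts $d(x_i,x_j)=r_i+r_j>0$.

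Hence $d(o,y_a)=2$. The triangle inequality gives $r_i\ge1$ for $i\in T_a$. Therefore $r_i=1$ for $i\in T_a$, and $r_a\le1$. Thus $x_a$ lies on an edge at $o$, and
$$d(x_a,y_a)-r_a\le2-2r_a.$$
If $y_a\ne o$ for at least two indices, then all four $r_i$ equal $1$, and every such excess is at most $0$. If it holds for exactly one index, the total excess is at most $2\le\frac23\sum_ir_i$. Indices with $y_a=o$ have no excess. In every case, the left side of (B.1) is at most $0$.

Now consider arbitrary configurations. Graph distance is piecewise linear. So the left side of (B.1) and the nonnegative sum on its right are both affine on the simplices of some finite triangulation of $(K_{9,9})^9$ [RD26, Section 3 and Appendix B]. At each vertex of this triangulation where the sum vanishes, (B.1) holds for every $B_0$. Choose $B_0\ge1$ so that it holds at the finitely many other vertices. It then holds on every simplex.

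**Step 2: the base graph.** Divide the edges of $H$ into classes. Class $0$ consists of the legs, and class $c\in\{1,\dots,m\}$ consists of the cube edges that change coordinate $c$. Obtain $H_c$ by contracting all edges outside class $c$, and write $d_c$ for the distance between images in $H_c$.

The graph $H_0$ is $K_{k,2^m}$ with edges of length $\ell$. Every other $H_c$ is a bundle of equally long parallel edges, which becomes a graph $K_{2,q}$ when midpoints are inserted. So every $d_c$ satisfies (B.1). We claim that
$$d_H=\sum_{c=0}^md_c.\tag{B.2}$$

The length of a path is the sum of the lengths of its images, so $d_H\ge\sum_cd_c$.

For two vertices with cube labels $u$ and $v$, both sides equal $\|u-v\|$ plus the same extra term. This term is $\ell$ for a site and a hub, $2\ell$ for distinct hubs or for sites in distinct layers, and $0$ otherwise. Equality is also immediate for two points on one edge.

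Now let $x,y$ lie on distinct edges $e,e'$. In the quotient retaining $e$, a shortest path from $x$ to $y$ leaves $e$ through an endpoint $v$. In the quotient retaining $e'$, a shortest path enters $e'$ through an endpoint $v'$. If these quotients coincide, use the same path for both choices. In any quotient that contracts $e$, the points $x$ and $v$ have the same image, and similarly for $e'$. Writing $|xv|$ and $|v'y|$ for lengths along the edges, we obtain
$$\sum_cd_c(x,y)=|xv|+\sum_cd_c(v,v')+|v'y|=|xv|+d_H(v,v')+|v'y|\ge d_H(x,y).$$
This proves (B.2). Since (B.1) is linear in the metric, $d_H$ satisfies it.

**Step 3: the observers.** Write $G=G(k,\ell,L)$, and recall that $\Lambda$ is the diameter of $H$. Form a graph $Z$ by contracting $H$ to a point $*$ and stretching every observer edge uniformly to length $L$. Let $\psi:G\to Z$ be the resulting map.

The graph $Z$ consists of bundles of parallel edges glued at $*$. Its metric is the sum of the metrics of the bundles, where points outside a bundle are sent to $*$. So $d_Z$ satisfies (B.1).

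Fix a vertex $v_0$ of $H$. Define $\phi:G\to H$ to be the identity on $H$, and to map each observer edge at constant speed onto a shortest path from its endpoint in $H$ to $v_0$. Then
$$d'(x,y)=d_H(\phi x,\phi y)+d_Z(\psi x,\psi y)$$
satisfies (B.1).

Comparing lengths edge by edge gives $d'\le\frac{L+\Lambda}{L-\ell}\,d$. For the reverse comparison, take a shortest path from $\psi x$ to $\psi y$. If it avoids $*$, it lifts to a path in $G$ of no greater length, so $d(x,y)\le d'(x,y)$. Otherwise $d_Z(\psi x,\psi y)=d_Z(\psi x,*)+d_Z(*,\psi y)$. We have
$$s(x)\le d_Z(\psi x,*),\qquad d_H(\bar x,\phi x)\le\frac\Lambda L\,d_Z(\psi x,*),$$
and likewise for $y$. The route through the two feet then gives $d(x,y)\le(1+\Lambda/L)\,d'(x,y)$.

Consequently, for any $\theta>0$ and all sufficiently large $L$, we have $|d'-d|\le\theta d$.

Put $r=\sum_ad(x_a,o)$. Each triple $T$ has perimeter $P\le2r$, and $\delta_T(y)=2\sum_{i\in T}d(x_i,y)-P$. The corresponding quantity for $d'$ therefore satisfies
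$$\delta'_T(y)\le(1+\theta)\delta_T(y)+2\theta P\le(1+\theta)\delta_T(y)+4\theta r.$$
Inequality (B.1) for $d'$ now yields
$$(1-\theta)\sum_ad(x_a,y_a)\le\Bigl(\frac53(1+\theta)+32B_0\theta\Bigr)r+(1+\theta)B_0\sum_a\bigl(\delta_{T_a}(y_a)+\delta_{T_a}(o)\bigr).$$
A sufficiently small absolute $\theta$ proves Lemma 4.2 with $B=2B_0$. ∎

### C The mechanism for designated vertices

*Proof of Lemma 4.5.* Define a deterministic rule $F$ on $D^n$ by three cases.

1. If a strict majority reports the same observer, output that observer.
2. Otherwise, if some agent reports an observer, output a fixed site.
3. If all reports are sites, let $w$ be the coordinatewise majority of their cube labels, with ties resolved to $0$. Output $(w,j)$ if a strict majority is in layer $j$, and $w^*$ otherwise.

Put $\theta=4n\Lambda/L\le1$. Since $\Lambda\ge2\ell$, we have $L-\ell\ge\Lambda$. By (3.1), $d=d_H$ on $H$, and replacing an outcome by its foot hurts no agent in $H$.

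**Profiles of sites.** Use the decomposition (B.2). In each $H_c$ with $c\ge1$, the agents are at the two endpoints, and $F$ selects a majority endpoint. In $H_0$, a point at height $\eta$ above a layer containing $n_j$ agents has social cost $n_j\eta+(n-n_j)(2\ell-\eta)$. So $F$ is optimal in every quotient, and hence in $G$.

Reporting another site cannot help in any coordinate vote. In $H_0$, it can only remove a majority from the agent's own layer or create one in another layer. It is therefore never profitable.

**Other profiles.** Let $d^0$ be the star metric in which $H$ is a single point and every observer is a leaf at distance $L$. By (A.1) and the bounds $2(L-\ell)\le d(t,t')\le2L$ for distinct observers, we have $|d-d^0|\le\Lambda$ on the vertices of $G$.

For $d^0$, the rule $F$ is the median of a star, which is optimal and SP. Since an optimum for $d$ is attained at a vertex, $\mathrm{SC}_F\le\mathrm{OPT}+2n\Lambda$. For the same reason of closeness to $d^0$, no lie gains more than $2\Lambda$.

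A nonunanimous profile containing an observer has $\mathrm{OPT}\ge L-\ell\ge L/2$, and $F$ is optimal at unanimous profiles. Thus $\operatorname{apx}(F)\le1+\theta$.

If another agent reports an observer, a change from one site to another does not affect $F$. So every profitable lie from $t$ to $z$ involves an observer and has $d(t,z)\ge L/2$. Its gain is at most $2\Lambda\le\theta\,d(t,z)/n$.

Hence $(1-\theta)F+\theta\,\mathrm{RD}$ is SP. Its ratio is at most $(1-\theta)(1+\theta)+2\theta\le1+2\theta$. ∎

### D The stable approximate median

*Proof of Lemma 5.2.* **Rounding a point.** For each $\tau>0$, subdivide $G$ into edges of length at most $\tau$. Since $h\ge4$, this creates no $K_h$ minor. Apply Theorem 5.1, and send each vertex to the first vertex of its part, in a fixed order. This assigns a lottery to each vertex. Extend the assignment linearly along the edges, and call the result $\nu_\tau(x)$.

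The lottery $\nu_\tau(x)$ has finite support within distance $2\tau$ of $x$. Summing along a shortest path shows that the total variation distance between $\nu_\tau(x)$ and $\nu_\tau(z)$ is at most $\beta\,d(x,z)/\tau$.

**The mechanism.** Put $O=\mathrm{OPT}(\mathbf x)$. If $O=0$, output the common report. Otherwise draw $U$ uniformly from $[0,1)$, and set
$$\rho=2^{\lfloor\log_2O+U\rfloor}\in(O/2,\,2O),\qquad\tau=\frac{\rho}{48n}.$$
Round the reports independently using $\nu_\tau$. Output an optimum of the rounded profile, chosen by a fixed rule. The resulting lottery has finite support.

Rounding changes the social cost of any point by at most $2n\tau$. So every possible output has social cost at most $O+4n\tau\le7O/6$. In particular, it lies within $7O/6$ of every report.

**Stability.** Let $\mathbf x'=(z,\mathbf x_{-i})$, $\xi=d(x_i,z)$, and $O'=\mathrm{OPT}(\mathbf x')$, so that $|O-O'|\le\xi$. The two profiles share a report. Hence every output at $\mathbf x$ is within $\frac76(O+O')$ of every output at $\mathbf x'$. If $\xi\ge O/2$, this distance is at most $6\xi$, and we are done.

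If $\xi<O/2$, this distance is at most $3O$. Couple the two runs by using the same $U$. Their scales differ with probability at most $|\log_2(O/O')|\le3\xi/O$.

When the scales agree, round the other agents identically. The two roundings of agent $i$ can be coupled to differ with probability at most $\beta\xi/\tau\le96n\beta\xi/O$. If they agree, so do the outputs. Therefore
$$|C_A(\mathbf x',t)-C_A(\mathbf x,t)|\le3O\cdot\frac{(3+96n\beta)\,\xi}{O}\le300\,n\beta\,\xi.\qquad∎$$
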